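# Score-Tracking Continual Regression under Task Shift: Linear Memory and Optimal Anytime Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning (CL), a model must retain what earlier tasks taught it after their data are gone. For sparse linear regression in dimension $p$, Guo, Li and Xue (2026) obtain full-history error rates at all times by transmitting a $p\times p$ curvature matrix. We show that three vectors suffice and that the rates can be improved. Our method, score-tracking continual learning (ST-CL), evaluates each observation's score once and steers the average of its evaluation points at bounded speed. It allows an unknown common covariance, arbitrary batch sizes, and any task sequence of bounded diameter. For equal batches, the pooled error $s\log(pt/\delta)/N_t$ becomes $\{s\log(ep/s)+\log\log t+\log(1/\delta)\}/N_t$. A current-task correction also sharpens the transfer term, under a weaker relatedness condition. A matching lower bound shows that the resulting anytime rate is optimal up to constants, even among learners that store all data.

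## 1 Introduction

Continual learning concerns a model that meets its tasks one after another and cannot return to old observations. Whatever the learner needs from the past must fit in the state that it passes forward. This state has two purposes. It should support a *generalist*, which predicts well on all tasks seen so far, and a *specialist*, which uses those tasks to predict better on the current one.

Theory for continual regression has largely studied states built from quadratic penalties. Li, Wu and Braverman (2023) analyzed isotropic regularization for two tasks, and Zhao et al. (2024) showed that matrix-valued penalties can match the order of offline estimation. Guo, Li and Xue (2026) treated the sparse case. Their score-preserving continual Lasso (SP-CL) reproduces the pooled Lasso from the cumulative Gram matrix and score. With $L_{t,\delta}\asymp\log(pt/\delta)$, their main statistical result (their Theorem 2) bounds the squared errors of the generalist and the specialist, simultaneously over $t$, by

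$$
\frac{sL_{t,\delta}}{N_t}
\qquad\text{and}\qquad
\frac{sL_{t,\delta}}{N_t}+\Big(h\sqrt{\frac{L_{t,\delta}}{n_t}}\wedge h^2\Big). \tag{1}
$$

Here $s$ is the sparsity of the target, $n_t$ and $N_t$ are the current and cumulative sample sizes, and $h$ is the largest $\ell_1$ distance from the current task to an earlier one.

Streaming methods reach sparse rates in $O(p)$ memory when the coefficient is fixed (Agarwal et al., 2012; Steinhardt et al., 2014; Ilandarideva et al., 2023). The recent method of Yang and Sun (2026) also assumes a fixed coefficient and stores $O(p^2)$ numbers. Sparse transfer learning lets coefficients differ but keeps the source samples (Li, Cai and Li, 2022; Tian and Feng, 2023). He et al. (2024) reduce each source to one vector, provided that every source is large. Table 1 compares these guarantees.

**Table 1.** Guarantees for sparse regression from sequential or multiple samples, at unit noise level. The last row is written for equal batches.

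| Work | Task shift | Retained information | Pooled error term |
|---|---|---|---|
| Agarwal et al. (2012); Ilandarideva et al. (2023) | × | $O(p)$ | $s\log p/N_t$ |
| Li, Cai and Li (2022); Tian and Feng (2023) | ✓ | Raw data | $s\log p/N_t$ |
| He et al. (2024), distributed | ✓ | $p$ per task, if $n_j\gg ts^2\log p$ | $s\log p/N_t$ |
| Guo, Li and Xue (2026), anytime | ✓ | $O(p^2)$ | $s\log(pt/\delta)/N_t$ |
| **ST-CL**, anytime | ✓ | $3p+O(1)$ | $\{s\log(ep/s)+\log\log t+\log(1/\delta)\}/N_t$ |

This literature leaves three gaps.

*First, retention has required curvature.* SP-CL has a linear-size state only when the empirical task Hessians share a known eigenbasis. Random designs generally have no such basis.

*Second, the full-history target moves.* Multistage streaming methods restart on fresh data. Under task shift, a restart changes the task mixture being estimated. The target may also be dense until just before the time at which it is needed.

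*Third, the cost of an anytime guarantee is unresolved.* In (1), the time and confidence terms multiply the sparsity, and no lower bound shows that they must.

These gaps lead to one question:

> *Can a learner that carries only a few vectors be as accurate, at every time, as the best learner that keeps the whole stream?*

We answer it affirmatively, up to constants, with the following results.

- **Retention without curvature.** A one-pass recursion estimates the average of any bounded coefficient sequence at the sharp sparse rate (Theorem 1). To our knowledge, no earlier linear-memory method does so with unknown covariance.
- **Sharper estimation under task shift.** ST-CL improves both bounds in (1), adapts to $s$ and $h$, and needs only the *average* task to be close to the current one in $\ell_1$ (Theorem 2).
- **Optimality.** The current-task rate is optimal, including every logarithm (Theorem 3). We also show that some control of task heterogeneity, which is left implicit in (1), cannot be dispensed with (Proposition 1).

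## 2 Problem Setup and Evaluation

**Data and protocol.** Task $t$ supplies a batch of $n_t\ge1$ observations

$$
y_{ti}=x_{ti}^\top\beta_t^\star+\varepsilon_{ti},\qquad x_{ti}\in\mathbb R^p,
$$

and $N_t=\sum_{j\le t}n_j$. Coefficients and batch sizes are deterministic. The learner sees only the current batch and its transmitted state, whose size we count in real numbers.

**Condition 1 (Design and noise).** All covariate vectors and errors are independent and centered. The covariates have a common covariance $\Sigma$ with eigenvalues in $[\kappa_l,\kappa_u]$, where $\kappa_l>0$. Moreover, $\|u^\top x_{ti}\|_{\psi_2}\le K\|u\|_2$ for all $u$, and $\|\varepsilon_{ti}\|_{\psi_2}\le\nu$.

Here $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$. The learner knows the bounds $\kappa_l,\kappa_u,K,\nu$, but not $\Sigma$. All constants, including the tuning constants $A_1,\dots,A_5\ge1$ and those hidden in $\lesssim$, depend only on $\kappa_l,\kappa_u,K$.

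**Task performance.** The excess prediction error on task $t$ is $\mathcal R_t(b)=\|b-\beta_t^\star\|_\Sigma^2$. The sample-weighted Overall error on tasks $1,\dots,t$ is minimized by

$$
w_t^\star=\frac1{N_t}\sum_{j\le t}n_j\beta_j^\star,
$$

and exceeds its minimum by $\|b-w_t^\star\|_\Sigma^2$. The generalist therefore targets $w_t^\star$, and the specialist targets $\beta_t^\star$.

**Notation.** Put $\phi(k)=k\log(ep/k)$ and $\phi(0)=0$. Let $|v|_{(1)}\ge\dots\ge|v|_{(p)}$ be the ordered magnitudes of $v$, and define

$$
\sigma_k(v)=\min_{\|b\|_0\le k}\|v-b\|_2,
\qquad
J(v)=\sum_{j=1}^p\sqrt{\log(ep/j)}\,|v|_{(j)}.
$$

The norm $J$ is a SLOPE penalty (Bogdan et al., 2015). Its proximal map $\operatorname{prox}_\lambda(u)=\arg\min_v\{\frac12\|v-u\|_2^2+\lambda J(v)\}$ takes $O(p\log p)$ time and $O(p)$ memory. We write $\operatorname{clip}_R$ for projection onto the Euclidean ball of radius $R$ about zero.

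## 3 Score-Tracking Continual Learning

### 3.1 From Stored Curvature to Averaged Queries

Number the observations consecutively as $(x_i,y_i)$. Let $b_i$ be the coefficient that generates observation $i$, and let $\bar b_i=i^{-1}\sum_{l\le i}b_l$. The Gram matrix lets a learner evaluate the historical score at every point. Without it, the learner can still estimate the score at one point, the average of its past queries.

**Lemma 1 (Score at the averaged query).** *Assume Condition 1, and let each query $\theta_i$ be a bounded function of the first $i-1$ observations. Set*

$$
w_i=\frac1i\sum_{l\le i}\theta_l,
\qquad
S_i=\sum_{l\le i}x_l(y_l-x_l^\top\theta_l). \tag{2}
$$

*Then $S_i=i\Sigma(\bar b_i-w_i)+M_i$, where $(M_i)$ is a martingale with $M_0=0$.*

Indeed, the $l$th summand of $S_i$ has conditional mean $\Sigma(b_l-\theta_l)$. For a fixed coefficient, this identity underlies iterate averaging (Polyak and Juditsky, 1992) and implicit gradient transport (Arnold et al., 2019), which Cutkosky and Mehta (2020) combine with normalized steps. We borrow it from that literature. The new difficulty is to steer $w_i$ toward a moving target that need not be sparse along the way.

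**Example 1 (Sparsity that appears only at the end).** Take $T$ equal batches, a sparse vector $\beta$, and $g=\nu(1,\dots,1)^\top/(2\sqrt p)$. Give the first half of the tasks the coefficient $\beta+g$, and the second half $\beta-g$. Then $w_T^\star=\beta$. Yet $w_{3T/4}^\star=\beta+g/3$ is dense and lies at distance $\nu/6$ from $\beta$. Estimating the target of that prefix, or of the last half, leaves a bias of order $\nu$ at every sample size.

### 3.2 The Clipped Score Tracker

Fix a center $c$ and a radius $r$. The recursion $\mathrm{Track}(c,r)$ starts from $\theta_1=c$, maintains (2), and chooses its next query by

$$
v_i=\operatorname{prox}_{\lambda_i}\Big(w_i+\frac{S_i}{\kappa_u i}\Big),
\qquad
\theta_{i+1}=c+\operatorname{clip}_{A_1r}\{i(v_i-w_i)\},
\qquad
\lambda_i=\frac{A_2r}{\sqrt i}. \tag{3}
$$

Only $(c,w_i,S_i,i)$ is stored.

The point $v_i$ is a proximal gradient step for the full-history risk. Moving the average to $v_i$ at once could require a very distant query, whose noise would remain in $S_i$ permanently. Clipping prevents this, while $A_1$ is large enough for $w_i$ to move faster than its target.

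**Theorem 1 (Tracking the full-history coefficient).** *Assume Condition 1, $r\ge\nu$, and $\|b_i-c\|_2\le r$ for all $i$. There are constants $A_1,A_2,C_0$ such that, for every integer $N\ge1$ and every $z\ge1$, with probability at least $1-2e^{-z}$,*

$$
\|w_n-\bar b_n\|_2\le C_0\min_{0\le k\le p}\Big\{\sigma_k(\bar b_n)+r\sqrt{\frac{\phi(k)+z}{n}}\Big\}
\quad\text{for all }n\in[N/12,N]. \tag{4}
$$

Appendix A contains the proof. The recursion does not depend on $N$, $z$, or $k$. Only the sparsity of the average at the time of evaluation enters (4), so the theorem covers Example 1.

### 3.3 From Tracking to Continual Prediction

Fix $\delta\in(0,1)$. Let $d_t$ count the distinct values among $\lceil\log_2N_1\rceil,\dots,\lceil\log_2N_t\rceil$, and put

$$
\ell_t=\log(32t^2/\delta),\qquad \Lambda_t=\log(32d_t^2/\delta).
$$

We always have $d_t\le t\wedge(2+\log_2N_t)$. For equal batches, $d_t\le2+\log_2t$.

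**Localization.** The start of the stream is used to find a center within $A_3\nu$ of every task. The routine, specified in Appendix B.1, restarts the tracker with shrinking radii, as in multistage stochastic approximation (Agarwal et al., 2012; Ilandarideva et al., 2023).

**Sparse output.** For a tracker of radius $r$ that has read $n$ observations, set

$$
\rho_k=r\sqrt{\{\phi(k\vee1)+z\}/n}. \tag{5}
$$

The output $\mathrm{Trim}_z(w_n)$ keeps the $\hat k$ largest entries of $w_n$ in magnitude, where $\hat k\ge0$ is the least $k$ with $\sigma_k(w_n)\le(2C_0+1)\rho_k$.

**Current-task correction.** We follow the pool-then-correct principle of Li, Cai and Li (2022) and Tian and Feng (2023). As in SP-CL, the correction is never written into the state. A hold-out comparison then protects against negative transfer.

**Algorithm 1 (ST-CL).** Run localization until it returns $c$. Feed every later observation to one *main tracker*, $\mathrm{Track}(c,A_3\nu)$. Estimates requested before this tracker starts are set to zero. At task $t$:

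1. **Split.** Set $n_t'=\lfloor n_t/3\rfloor$ if $n_t\ge6\ell_t$, and $n_t'=0$ otherwise. Read the batch in three parts of sizes $n_t-2n_t'$, $n_t'$, and $n_t'$.
2. **Cumulative fit.** Apply $\mathrm{Trim}_{\Lambda_t}$ to the main tracker after the first part to get $\tilde w_t$, and after the whole batch to get $\hat w_t$. If $n_t'=0$, set $\hat\beta_t=\hat\beta_t^{\rm safe}=\hat w_t$ and skip the remaining steps.
3. **Correction.** On the second part, run $\mathrm{Track}(0,A_4\nu)$ with responses $y-x^\top\tilde w_t$. Apply $\mathrm{Trim}_{\ell_t}$ to get $\hat\Delta_t$, and set $\hat\beta_t=\tilde w_t+\hat\Delta_t$.
4. **Safeguard.** On the second part, also run a fresh $\mathrm{Track}(c,A_3\nu)$ with the original responses, and call its final average $\check\beta_t$. Let $Q_t$ be the mean squared residual of $\hat\beta_t$ on the third part minus that of $\check\beta_t$. Set $\hat\beta_t^{\rm safe}=\check\beta_t$ if
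$$Q_t>\eta_t:=A_5\nu\|\hat\beta_t-\check\beta_t\|_2\sqrt{\ell_t/n_t'},$$
and $\hat\beta_t^{\rm safe}=\hat\beta_t$ otherwise.

The transmitted state has $3p+O(1)$ entries. The algorithm reads each observation once, in $O(p\log p)$ time and $O(p)$ working memory.

## 4 Anytime Estimation under Related Task Shift

### 4.1 The related-task condition

Differences between tasks act as additional noise in a pooled fit. We therefore let $\nu$ bound both sources of variation.

**Condition 2 (Bounded task diameter).** $\|\beta_j^\star-\beta_t^\star\|_2\le\nu$ for all $j,t$.

Theorem 2 of Guo, Li and Xue (2026) lists no such condition. However, its constants must depend on task heterogeneity, and no choice of estimator avoids this.

**Proposition 1 (Heterogeneity cannot be ignored).** *There is a sequence of problem classes that satisfy all hypotheses of parts (b) and (c) of that theorem with $\delta=1/4$, along which both expressions in (1) tend to zero. Nevertheless, every estimator of $w_t^\star$ or $\beta_t^\star$ has, on some stream in each class, squared error at least a fixed positive constant with probability at least $1/3$.*

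The construction appears in Appendix D.3. We accordingly read (1) as a statement for $\nu\asymp1$, and keep $\nu$ explicit in our own bounds.

### 4.2 Cumulative and current-task rates

Define the pooled and transfer terms

$$
a_t^2=\nu^2\,\frac{\phi(s)+\Lambda_t}{N_t},
\qquad
\Psi_t(s,h)=\max_{1\le k\le s}\min\Big\{\nu^2,\ \frac{h^2}{k},\ \nu^2\,\frac{\phi(k)+\ell_t}{n_t}\Big\}.
$$

Signal strength enters only through $\chi=\chi_0\log(e\chi_0)$, where $\chi_0=\log(e+\|\beta_1^\star\|_2/\nu)$.

**Theorem 2 (Sharp anytime estimation with a linear state).** *Assume Conditions 1 and 2. For a sufficiently large constant $C_\star$, the following holds with probability at least $1-\delta$, simultaneously for all $t\ge1$, $1\le s\le p$, and $h\ge0$ such that*

$$
N_t\ge C_\star\chi^2\{\phi(s)+\Lambda_t\}. \tag{6}
$$

*(a) **Generalist.** If $\|w_t^\star\|_0\le s$, then $\|\hat w_t\|_0\le s$ and*

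$$
\|\hat w_t-w_t^\star\|_\Sigma^2\lesssim a_t^2,
\qquad
\|\hat w_t-w_t^\star\|_1\lesssim\sqrt s\,a_t.
$$

*(b) **Specialist.** If $\|\beta_t^\star\|_0\le s$ and $\|\beta_t^\star-w_t^\star\|_1\le h$, then*

$$
\mathcal R_t(\hat\beta_t)\lesssim a_t^2+\Psi_t(p,h),
\qquad
\|\hat\beta_t-\beta_t^\star\|_1\lesssim\sqrt s\,a_t+h.
$$

*(c) **Safeguarded specialist.** Under the hypotheses of (b),*

$$
\mathcal R_t(\hat\beta_t^{\rm safe})\lesssim a_t^2+\Psi_t(s,h).
$$

*If a $p\times p$ matrix may be held during localization only, all three statements hold with $\chi$ replaced by $1$ in (6).*

Appendix C proves the theorem.

**Rate interpretation.** We have $\phi(s)+\Lambda_t\lesssim sL_{t,\delta}$. Also, $\min\{a,b+b'\}\le\sqrt{ab}+b'$ gives

$$
\Psi_t(p,h)\le h^2\wedge\Big(\nu h\sqrt{\frac{\log(ep)}{n_t}}+\frac{\nu^2\ell_t}{n_t}\Big)
\lesssim h^2\wedge\nu h\sqrt{\frac{L_{t,\delta}}{n_t}}.
$$

For $\nu\asymp1$, Theorem 2 thus recovers (1) and the accompanying $\ell_1$ bounds of SP-CL. The gain can be unbounded. With equal batches and fixed $\delta$, the pooled term improves by a factor of order $\log(pt)/\log(ep/s)$ whenever $\log\log t\lesssim\phi(s)$. It improves by a factor of order $s$ when $\log(1/\delta)\ge\phi(s)$. Part (c) never exceeds the order $\nu^2\{\phi(s)+\ell_t\}/n_t$ of current-only fitting.

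**Comparison of assumptions.** The quantity $\|\beta_t^\star-w_t^\star\|_1$ is at most $\max_{j<t}\|\beta_j^\star-\beta_t^\star\|_1$, and it can vanish when that maximum is of order $\nu\sqrt p$. The restrictions $h\lesssim\sqrt s$, $h\sqrt{L_{t,\delta}/n_t}=o(1)$, and $n_t\gtrsim L_{t,\delta}$ are no longer needed. The price of keeping the state linear from the first observation is the factor $\chi^2$ in (6). It is a constant when the signal-to-noise ratio is bounded.

## 5 Optimality of the Anytime Rate

Take covariates $N(0,I_p)$, errors $N(0,\nu^2/4)$, and $T$ batches of size $n$. Let $\mathcal S(s,h)$ contain the streams that satisfy Condition 2, $\|\beta_1^\star\|_2\le\nu$, and

$$
\|\beta_t^\star\|_0\le s,\qquad \|\beta_j^\star-\beta_t^\star\|_1\le h\qquad\text{for all }j,t\le T.
$$

These streams satisfy the stronger relatedness condition of SP-CL and have $\chi\asymp1$.

**Theorem 3 (Anytime lower bound).** *There is a universal $\epsilon>0$ with the following property. Let $1\le s\le p/8$, $h\ge0$, $\delta\le1/8$, $T\ge4$, and $n\sqrt T\ge\phi(s)+\Lambda_T$. For any estimators $\hat b_t$ that may use all of the first $t$ batches, some stream in $\mathcal S(s,h)$ satisfies*

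$$
\mathbb P\Big\{\mathcal R_t(\hat b_t)\le\epsilon\{a_t^2+\Psi_t(s,h)\}\ \text{ for all }t\in[\sqrt T,T]\Big\}<1-\delta.
$$

See Appendix D.2 for the proof. Its fixed-time part follows the two constructions of Li, Cai and Li (2022), with sharper logarithms. An iterated-logarithm cost for a fixed scalar parameter is known (Farrell, 1964; Duchi and Haque, 2024).

Theorems 2 and 3 show that uniformity in time has two additive costs under task shift. It costs $\log\log t$ against the pooled sample. It costs $\log t$ against the current batch, capped at $h^2\wedge\nu^2$, because any one task may depart from the others.

## 6 Conclusion

Under a common covariance, sparse continual regression needs no stored curvature to reach the optimal anytime rate. A running score, a running average, and a center are enough. Substantially smaller states are known to be costly: even for a fixed coefficient, constant accuracy with $B$ bits of streaming memory requires $\Omega(sp/B)$ observations in the worst case (Steinhardt and Duchi, 2015).

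Our guarantee is statistical, whereas SP-CL reproduces the pooled Lasso exactly on every design. ST-CL also needs the bounds in Conditions 1 and 2 for tuning, and we have not optimized its constants or evaluated it empirically.

## References

- Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*.
- Arnold, S. M. R., Manzagol, P.-A., Babanezhad, R., Mitliagkas, I., and Le Roux, N. (2019). Reducing the variance in online optimization by transporting past gradients. *NeurIPS*.
- Bellec, P. C., Lecué, G., and Tsybakov, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Annals of Statistics*.
- Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. J. (2015). SLOPE: Adaptive variable selection via convex optimization. *Annals of Applied Statistics*.
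- Cutkosky, A., and Mehta, H. (2020). Momentum improves normalized SGD. *ICML*.
- Duchi, J., and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *COLT*.
- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*.
- Guo, J., Li, R., and Xue, L. (2026). Score-preserving continual Lasso under task shift. arXiv:2610.32708.
- He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*.
- Ilandarideva, S., Bekri, Y., Juditsky, A., and Perchet, V. (2023). Stochastic mirror descent for large-scale sparse recovery. *AISTATS*.
- Li, H., Wu, J., and Braverman, V. (2023). Fixed design analysis of regularization-based continual learning. *CoLLAs*.
- Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B*.
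- Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
- Polyak, B. T., and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
- Rigollet, P., and Hütter, J.-C. (2023). *High-Dimensional Statistics*. Lecture notes.
- Steinhardt, J., and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*.
- Steinhardt, J., Wager, S., and Liang, P. (2014). The statistics of streaming sparse regression. arXiv:1412.4182.
- Tian, Y., and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *JASA*.
- Yang, S., and Sun, Q. (2026). Online generalized sparse regression: How does overparametrization help? arXiv:2608.17466.
- Zhao, X., Wang, H., Huang, W., and Lin, W. (2024). A statistical theory of regularization-based continual learning. *ICML*.

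## A Proofs for the Score Tracker

A finite stream is extended by repeating its last task. We use the following elementary facts throughout.

- On $\{1,\dots,p\}$, $\phi(k)$ increases and $\phi(k)/k$ decreases. Hence $\phi$ is subadditive, and $\phi(k)\le2\phi(j)$ for $k\le2j$.
- Since $k!\ge(k/e)^k$, we have $\sum_{j\le k}\log(ep/j)\le2\phi(k)$.
- The function $\sigma_k$ is $1$-Lipschitz in $\ell_2$, and $\sigma_k(g)\le\|g\|_1/\sqrt{k+1}$.

### A.1 Uniform control of the score noise

**Lemma 2.** *In Lemma 1, suppose $\|\theta_i-b_i\|_2\le R$ for all $i$, where $R\ge\nu$. For $1\le z\le N$, with probability at least $1-2e^{-z}$,*

$$
\langle M_i,u\rangle\le CR\sqrt N\,\{J(u)+\sqrt z\,\|u\|_2\}
\qquad\text{for all }i\le N,\ u\in\mathbb R^p.
$$

*Proof.* **Step 1 (One direction).** Given the past, the residual $\zeta_i=y_i-x_i^\top\theta_i$ has $\psi_2$ norm at most $\omega=(K+1)R$. By Markov's inequality, the event $\mathcal E=\{\sum_{i\le N}\zeta_i^2\le2N\omega^2\}$ fails with probability at most $2^Ne^{-2N}\le e^{-z}$. We claim that, for each fixed unit vector $u$ and each $y\ge1$,

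$$
\mathbb P\Big(\mathcal E\cap\Big\{\max_{i\le N}\langle M_i,u\rangle>C\omega\sqrt{Ny}\Big\}\Big)\le e^{-y}. \tag{7}
$$

Each increment of $\langle M_i,u\rangle$ is a centered product of two conditionally sub-Gaussian variables. Its conditional moment generating function is therefore at most $e^{C'\lambda^2\omega^2}$ for $|\lambda|\le1/(C'\omega)$. For $y\le N$, Doob's maximal inequality with $\lambda=\sqrt{y/N}/(C'\omega)$ gives (7).

For $y>N$, we have $\sum_{i\le N}(u^\top x_i)^2\le2K^2y$ except with probability $2^Ne^{-2y}\le e^{-y}$. On this event and $\mathcal E$, Cauchy–Schwarz bounds every uncentered partial sum by $2K\omega\sqrt{Ny}$. The conditional means add at most $NK\omega$. This proves (7).

**Step 2 (Sparse directions).** For each $k$ and each support of size $k$, take a $1/2$-net of the unit sphere on that support. These nets contain at most $\binom pk5^k\le e^{3\phi(k)}$ points in total. Apply (7) to each point with $y=4\phi(k)+z$. The total failure probability on $\mathcal E$ is at most $e^{-z}\sum_{k\ge1}e^{-\phi(k)}\le e^{-z}$. Thus, with $a=C''\omega\sqrt N$,

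$$
\sum_{j\le k}|M_i|_{(j)}^2\le a^2\{\phi(k)+z\}\qquad\text{for all }k\le p,\ i\le N.
$$

**Step 3 (All directions).** Let $k_0\in\{0,\dots,p\}$ be maximal with $\phi(k_0)\le z$. The largest $k_0$ entries of $M_i$ have Euclidean norm at most $a\sqrt{2z}$. For $j>k_0$, we have $|M_i|_{(j)}^2\le2a^2\phi(j)/j=2a^2\log(ep/j)$. By rearrangement,

$$
\langle M_i,u\rangle\le\sum_j|M_i|_{(j)}|u|_{(j)}\le\sqrt2\,a\{\sqrt z\|u\|_2+J(u)\}.\qquad\square
$$

### A.2 Stability of the proximal step

Inequality (8) below is the standard SLOPE cone inequality (Bellec, Lecué and Tsybakov, 2018). We include its short proof.

**Lemma 3.** *If $\|b\|_0\le k$, then for every $u$,*

$$
J(u)+J(b)-J(b+u)\le3\sqrt{\phi(k)}\,\|u\|_2. \tag{8}
$$

*Consequently, if $\langle\xi,u\rangle\le\lambda\{J(u)+\sqrt z\|u\|_2\}$ for all $u$, then for all vectors $\mu,f$ and all $0\le k\le p$,*

$$
\|\operatorname{prox}_\lambda(\mu+f+\xi)-\mu\|_2\le\|f\|_2+2\sigma_k(\mu)+4\lambda\sqrt{\phi(k)+z}.
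$$

*Proof.* The norm $J$ is the maximum over all assignments of its weights to coordinates. Choose a set of $k$ coordinates containing the support of $b$. Assign it the first $k$ weights, in the order of $|b|$. Assign the other weights to the remaining coordinates, in the order of $|u|$. The $(j-k)$th largest remaining entry of $|u|$ is at least $|u|_{(j)}$. Two applications of Cauchy–Schwarz give

$$
J(b+u)\ge J(b)-\sqrt{2\phi(k)}\|u\|_2+\sum_{j>k}\sqrt{\log(ep/j)}\,|u|_{(j)}
\ge J(b)+J(u)-2\sqrt{2\phi(k)}\|u\|_2.
$$

This proves (8).

Now let $b$ attain $\sigma_k(\mu)$, and write the proximal point as $b+u$. Its first-order optimality condition and (8) give

$$
\|u\|_2^2\le\langle\mu-b+f+\xi,u\rangle+\lambda\{J(b)-J(b+u)\}
\le\big\{\sigma_k(\mu)+\|f\|_2+\lambda\sqrt z+3\lambda\sqrt{\phi(k)}\big\}\|u\|_2.
$$

Bound $\|u\|_2$ from this inequality and add $\|b-\mu\|_2$. $\square$

### A.3 Proof of Theorem 1

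Set $\gamma=\kappa_l/\kappa_u$ and $A_1=36/\gamma^2$. Clipping guarantees $\|\theta_i-b_i\|_2\le(A_1+1)r$. This already proves (4) when $z>N$. For $z\le N$, we work on the event of Lemma 2 with $R=(A_1+1)r$. The rest of the argument is deterministic.

Fix $n\in[N/12,N]$ and $k$. Define

$$
E_i=i(w_i-\bar b_i),\qquad P_i=i(v_i-\bar b_i),\qquad i_0=\lceil n/(A_1+2)\rceil.
$$

**Step 1 (Contraction toward the moving target).** By Lemma 1,

$$
w_i+\frac{S_i}{\kappa_ui}=\bar b_i+\Big(I-\frac{\Sigma}{\kappa_u}\Big)(w_i-\bar b_i)+\frac{M_i}{\kappa_ui}.
$$

For $i_0\le i\le n$, we have $N\le12(A_1+2)i$. So for $A_2$ large enough, $\xi=M_i/(\kappa_ui)$ satisfies the hypothesis of Lemma 3 with $\lambda=\lambda_i$. Since $I-\Sigma/\kappa_u$ has operator norm at most $1-\gamma$,

$$
\|P_i\|_2\le(1-\gamma)\|E_i\|_2+2i\sigma_k(\bar b_i)+4A_2r\sqrt{n\{\phi(k)+z\}}.
$$

**Step 2 (Propagating sparsity backward).** The identity $i(\bar b_i-\bar b_n)=-\sum_{l=i+1}^n(b_l-\bar b_n)$ implies

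$$
i\sigma_k(\bar b_i)\le n\sigma_k(\bar b_n)+2r(n-i).
$$

Put

$$
\Gamma=2n\sigma_k(\bar b_n)+4A_2r\sqrt{n\{\phi(k)+z\}}+A_1r,
\qquad
D_i=\frac2\gamma\{\Gamma+4r(n-i)\}.
$$

Step 1 then gives

$$
\|P_i\|_2\le(1-\gamma)\|E_i\|_2+\gamma D_i/2\qquad(i_0\le i\le n). \tag{9}
$$

**Step 3 (A shrinking barrier).** We show by induction that $\|E_i\|_2\le D_i$ for $i_0\le i\le n$. At the first index,

$$
\|E_{i_0}\|_2\le(A_1+1)ri_0\le r(n-i_0)+(A_1+2)r\le D_{i_0}.
$$

Suppose the claim holds at some $i<n$. Since $i(v_i-w_i)=P_i-E_i$, recursion (3) reads

$$
E_{i+1}=(1-\alpha_i)E_i+\alpha_iP_i+(c-b_{i+1}),
\qquad
\alpha_i=\min\Big\{1,\frac{A_1r}{\|P_i-E_i\|_2}\Big\},
$$

with $\alpha_i=1$ if $P_i=E_i$. By (9), $\|P_i\|_2\le(1-\gamma/2)D_i$. In particular, $\alpha_i\ge\min\{1,A_1r/(2D_i)\}$. Therefore

$$
\|E_{i+1}\|_2\le D_i-\min\Big\{\frac{\gamma D_i}{2},\frac{\gamma A_1r}{4}\Big\}+r
\le D_i-\frac{9r}\gamma+r\le D_i-\frac{8r}{\gamma}=D_{i+1}.
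$$

Here we used $\gamma D_i/2\ge\Gamma\ge A_1r\ge9r/\gamma$. At $i=n$, we obtain $\|w_n-\bar b_n\|_2\le2\Gamma/(\gamma n)$, which is (4). $\square$

## B Supporting Results for Localization and Trimming

### B.1 Localization

Let $s_0=\min\{k\ge1:\sigma_k(\beta_1^\star)\le\nu\}$. The routines below do not use $s_0$.

**Lemma 4.** *Under Conditions 1 and 2, there is a routine with state size $3p+O(1)$ that, with probability at least $1-\delta/2$, stops after*

$$
\tau\lesssim\chi\{\phi(s_0)+\log(1/\delta)\}
$$

*observations and returns $c$ with $\sup_j\|\beta_j^\star-c\|_2\le A_3\nu$. A routine with state size $O(p^2)$ achieves the same with $\chi$ replaced by $1$.*

*Proof.* **Step 1 (Estimating a radius).** For a candidate $c$ and $m$ fresh observations, set

$$
U(c)=A\Big[\nu+\Big\{\frac1m\sum_i(y_i-x_i^\top c)^2\Big\}^{1/2}\Big].
$$

Write each residual as $x_i^\top(\beta_1^\star-c)$ plus a remainder of $\psi_2$ norm at most $(K+1)\nu$. By Bernstein's inequality, the root mean square of the first terms lies between $\frac12\sqrt{\kappa_l}\|\beta_1^\star-c\|_2$ and $2\sqrt{\kappa_u}\|\beta_1^\star-c\|_2$, except with probability $2e^{-c_1m}$, where $c_1\le1$. The root mean square of the remainders is at most $2(K+1)\nu$, except with probability $e^{-m}$. For a large constant $A$, the triangle inequality thus gives

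$$
\|c-\beta_1^\star\|_2+\nu\le U(c)\le C_2(\|c-\beta_1^\star\|_2+\nu) \tag{10}
$$

with probability at least $1-3e^{-c_1m}$. In that case, the ball of radius $U(c)$ about $c$ contains every task.

**Step 2 (The linear-state routine).** In round 1, set $c=0$, $m=\lceil A'\ell_1\rceil$, and $r=U(0)$. While $r>A_3\nu$, perform rounds $j=2,3,\dots$ as follows.

1. Replace $m$ by $\max\{m,\lceil A'\ell_j\rceil\}$.
2. Run $\mathrm{Track}(c,r)$ on $m$ observations, with final average $c'$.
3. Compute $U(c')$ from $m$ further observations.
4. If $U(c')\le r/2$, accept and replace $(c,r)$ by $(c',U(c'))$. Otherwise reject and double $m$.

Take $A'\ge1/c_1$. Given that all earlier bounds hold, (10) and (4) with $z=\ell_j$ hold in round $j$ except with probability $5e^{-\ell_j}$. These probabilities sum to less than $\delta/2$. Assume that none of the failures occurs.

Every average of task coefficients lies within $\nu$ of $\beta_1^\star$, and so has $\sigma_{s_0}\le2\nu$. Hence

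$$
U(c')\le C_2\Big[2\nu+2C_0\nu+C_0r\sqrt{\{\phi(s_0)+\ell_j\}/m}\Big].
$$

For large $A'$ and $A_3$, this is at most $r/2$ whenever $m\ge A'\phi(s_0)$. Each rejection doubles $m$, so rejected rounds use at most $4A'\phi(s_0)$ observations in total. Each acceptance at least halves $r$, so there are $O(\chi_0)$ acceptances.

There are thus $O(\chi_0+\phi(s_0))$ rounds, and $m\lesssim\phi(s_0)+\log(\chi_0/\delta)$ throughout. It follows that $\tau\lesssim\chi_0\{\phi(s_0)+\log(\chi_0/\delta)\}$, which implies the claim.

**Step 3 (The quadratic-state routine).** For $m=2^j\lceil A'\ell_1\rceil$, $j=0,1,\dots$, accumulate $H=\sum x_ix_i^\top$ and $G=\sum x_iy_i$ over $m$ fresh observations. Let

$$
c\in\arg\min_w\{\tfrac12w^\top Hw-G^\top w+B\nu\sqrt m\,J(w)\},
$$

where $B$ is a large constant. Compute $U(c)$ from $m$ more observations, and stop if $U(c)\le A_3\nu$.

Suppose $m\ge9B^2\phi(s_0)$. Let $b$ attain $\sigma_{s_0}(\beta_1^\star)$, and put $u=c-b$. Apply Lemmas 1 and 2 with constant query $b$ and $z=m$. Except with probability $2e^{-m}$,

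$$
\langle G-Hb,u\rangle\le C\nu\{m\|u\|_2+\sqrt mJ(u)\},
$$

with $C$ independent of $B$. For $B\ge2C$, first-order optimality and (8) give

$$
u^\top Hu+\tfrac12B\nu\sqrt m\,J(u)\le(C+1)\nu m\|u\|_2. \tag{11}
$$

So either $u=0$, or $u/\|u\|_2$ belongs to $\mathcal T=\{v:\|v\|_2=1,\ J(v)\le2(C+1)\sqrt m/B\}$.

We use the matrix deviation inequality of Liaw et al. (2017). If $Z$ has $m$ independent isotropic rows of bounded sub-Gaussian norm, and $\mathcal V$ has Gaussian width $W$ and radius $\varrho$, then

$$
\sup_{v\in\mathcal V}\big|\|Zv\|_2-\sqrt m\|v\|_2\big|\lesssim W+y\varrho
$$

with probability at least $1-2e^{-y^2}$, for $y\ge1$.

For $g\sim N(0,\Sigma)$, let $V=p^{-1}\sum_le^{g_l^2/(4\kappa_u)}$. Then $\mathbb EV\le\sqrt2$ and $|g|_{(l)}^2\le4\kappa_u\log(pV/l)$. Thus $\mathbb E\max_l|g|_{(l)}/\sqrt{\log(ep/l)}\lesssim1$, and $\Sigma^{1/2}\mathcal T$ has width $O(\sqrt m/B)$. For large $B$, the deviation inequality gives $v^\top Hv\ge\kappa_lm/4$ on $\mathcal T$, except with probability $2e^{-c_2m}$.

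Now (11) yields $\|u\|_2\lesssim\nu$. By (10), the routine stops in this round if $A_3$ is large enough, and any center that it returns is valid. For large $A'$, the failure probabilities sum to at most $\delta/2$. The block lengths sum to $O(\phi(s_0)+\log(1/\delta))$. $\square$

### B.2 Trimming

**Lemma 5.** *With $\rho_k$ as in (5), suppose $\|w-\mu\|_2\le C_0\{\sigma_k(\mu)+\rho_k\}$ for all $k$. Then $\hat w=\mathrm{Trim}_z(w)$ satisfies*

$$
\|\hat w-\mu\|_2\lesssim\|\mu\|_2\wedge\min_k\{\sigma_k(\mu)+\rho_k\}. \tag{12}
$$

*Suppose also that $\mu=b+g+f$, with $\|b\|_0\le s$ and $\|f\|_2\le\rho_s/2$ for some $0\le s\le p$. Then*

$$
\|\hat w-b\|_1\lesssim\sqrt s\,\rho_s+\|g\|_1, \tag{13}
$$

*and $\|\hat w\|_0\le s$ if $g=0$.*

*Proof.* Let $j\ge0$ be the least integer with $\sigma_j(\mu)\le\rho_j$. Then $\|w-\mu\|_2\le2C_0\rho_j$ and $\sigma_j(w)\le(2C_0+1)\rho_j$. Hence $\hat k\le j$ and $\|\hat w-\mu\|_2\le(4C_0+1)\rho_j$.

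If $j=0$, then $\hat w=0$ and $\|\mu\|_2\le\rho_0$, which gives (12). If $j\ge1$, then $\rho_j\le\rho_k$ for $k\ge j$, while $\rho_j\le\sqrt2\rho_{j-1}<\sqrt2\sigma_k(\mu)$ for $0\le k<j$. This again gives (12).

Restricting to the union of the supports of $\hat w$ and $b$ yields

$$
\|\hat w-b\|_1\le\sqrt{j+s}\,\{(4C_0+1)\rho_j+\rho_s/2\}+\|g\|_1.
$$

If $j\le2s$, the first term is $O(\sqrt s\rho_s)$. If $j>2s$, then

$$
\rho_{j-1}<\sigma_{j-1}(\mu)\le\frac{\|g\|_1}{\sqrt{j-s}}+\frac{\rho_{j-1}}2.
$$

Thus $\rho_s\le\rho_j\lesssim\|g\|_1/\sqrt{j+s}$, and (13) follows. Finally, $g=0$ implies $j\le s$. $\square$

## C Proof of Theorem 2

**Step 1 (One event for all times).** Localization fails with probability at most $\delta/2$. Its length $\tau$ is a stopping time, so Theorem 1 applies to the later observations conditionally on the first $\tau$.

If $j$ is the $d$th distinct value of $\lceil\log_2N_t\rceil$, apply Theorem 1 to the main tracker with $N=2^j$ and $z=\log(32d^2/\delta)$. This gives (4) with $z=\Lambda_t$, for every $t$ and every $n\in[N_t/6,N_t]$. The total failure probability is at most $\sum_d\delta/(16d^2)$.

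Steps 4 and 5 use three further events per task, none of which depends on $s$ or $h$. Each has a hypothesis determined by earlier observations. Whenever that hypothesis holds, the event fails with conditional probability at most $2e^{-\ell_t}$. The overall failure probability is therefore at most

$$
\frac\delta2+4\sum_{t\ge1}\frac{\delta}{16t^2}<\delta.
$$

Assume that no failure occurs, and fix $t,s,h$ as in the theorem.

**Step 2 (The generalist).** In each part of the theorem, an $s$-sparse vector lies within $\nu$ of $\beta_1^\star$, so $s_0\le s$. For large $C_\star$, Lemma 4 and (6) give

$$
a_t\le\nu,\qquad \frac{\tau}{N_t}\le\frac{a_t}{6\nu}\le\frac16.
$$

Consider the main tracker after observation $I\in\{N_t-2n_t',N_t\}$ of the stream. Since $I\ge N_t/3$, it has read between $N_t/6$ and $N_t$ observations. Lemma 5 therefore applies, with $a_t\le\rho_s\lesssim a_t$.

The tracker's target omits the first $\tau$ observations. By Condition 2, it differs from the average of all $I$ coefficients by a vector $f$ with

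$$
\|f\|_2\le\nu\tau/I\le a_t/2\le\rho_s/2.
$$

For $I=N_t$, the target is $w_t^\star+f$. Lemma 5 with $b=w_t^\star$ and $g=0$ proves (a).

**Step 3 (The pilot).** For $I=N_t-2n_t'$, the target is $\mu=\beta_t^\star+g+f$, where

$$
g=\frac{N_t}{I}(w_t^\star-\beta_t^\star),\qquad\|g\|_1\le3h.
$$

Also $\|g\|_2\le\nu$, because $\beta_t^\star+g$ is an average of task coefficients. Write

$$
\Delta=\beta_t^\star-\tilde w_t=-g-f-(\tilde w_t-\mu).
$$

Use (12) at index $(s+k)\wedge p$, together with the subadditivity of $\phi$ and $N_t\ge n_t$. This gives

$$
\sigma_k(\Delta)\lesssim a_t+\sigma_k(g)+\nu\sqrt{\phi(k)/n_t}\qquad(0\le k\le p). \tag{14}
$$

The case $k=0$ and (13) yield

$$
\|\Delta\|_2\lesssim a_t+(h\wedge\nu),\qquad\|\Delta\|_1\lesssim\sqrt s\,a_t+h. \tag{15}
$$

In particular, $\|\Delta\|_2\le A_4\nu$ for a suitable constant $A_4$.

If $n_t'=0$, then $n_t<6\ell_t$ and $\Psi_t(1,h)\ge(h\wedge\nu)^2/6$. In this case (15) proves (b) and (c). From now on, $n_t'\ge n_t/4\ge\ell_t$.

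**Step 4 (The correction).** Given the past, the adjusted responses in the second part follow a linear model with constant coefficient $\Delta$, and $\|\Delta\|_2\le A_4\nu$. Apply Theorem 1 with $z=\ell_t$, followed by Lemma 5.

Inequality (13), with sparsity zero and $g=\Delta$, gives $\|\hat\Delta_t\|_1\lesssim\|\Delta\|_1$. Together with (15), this proves the $\ell_1$ bound in (b).

Put $q_k^2=\nu^2\{\phi(k)+\ell_t\}/n_t$. By (12), (14), and (15),

$$
\|\hat\beta_t-\beta_t^\star\|_2\lesssim a_t+\min\Big[h\wedge\nu,\ \min_{1\le k\le p}\{\sigma_k(g)+q_k\}\Big]. \tag{16}
$$

If $h<q_1$, then $(h\wedge\nu)^2=\Psi_t(1,h)$. Otherwise, take the largest $k\le p$ with $q_k^2\le h^2/k$. Then $\Psi_t(p,h)\ge\nu^2\wedge q_k^2$. Moreover, either $k=p$ and $\sigma_k(g)=0$, or

$$
\sigma_k(g)\le3h/\sqrt{k+1}<3q_{k+1}\le3\sqrt2\,q_k.
$$

In every case, the minimum in (16) is $O(\Psi_t(p,h)^{1/2})$. This proves (b).

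**Step 5 (The safeguard).** Theorem 1 with $z=\ell_t$ gives $\mathcal R_t(\check\beta_t)\lesssim q_s^2$. Both candidates lie within $C\nu$ of $\beta_t^\star$: for $\hat\beta_t$ this follows from (16), and for $\check\beta_t$ from clipping.

Condition on all observations before the third part. The summands of $Q_t$ are

$$
2x^\top(\check\beta_t-\hat\beta_t)\,\{y-x^\top(\check\beta_t+\hat\beta_t)/2\}.
$$

They are independent, with mean $\mathcal R_t(\hat\beta_t)-\mathcal R_t(\check\beta_t)$ and sub-exponential norm $O(\nu\|\hat\beta_t-\check\beta_t\|_2)$. Since $\ell_t\le n_t'$, Bernstein's inequality places $Q_t$ within $\eta_t$ of its mean, except with probability $2e^{-\ell_t}$, when $A_5$ is large.

If $\check\beta_t$ is selected, it therefore has the smaller risk. If $\hat\beta_t$ is selected, then

$$
\mathcal R_t(\hat\beta_t)-\mathcal R_t(\check\beta_t)\le2\eta_t
\le\tfrac12\{\mathcal R_t(\hat\beta_t)+\mathcal R_t(\check\beta_t)\}+C\nu^2\ell_t/n_t,
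$$

so $\mathcal R_t(\hat\beta_t)\lesssim q_s^2$. In both cases,

$$
\mathcal R_t(\hat\beta_t^{\rm safe})\lesssim a_t^2+\min\{\Psi_t(p,h),q_s^2\}.
$$

The last minimum is at most $\Psi_t(s,h)$. This is immediate if the maximum defining $\Psi_t(p,h)$ is attained at some $k\le s$. Otherwise $\Psi_t(p,h)\le\nu^2\wedge(h^2/s)$, and the term $k=s$ of $\Psi_t(s,h)$ suffices. This proves (c).

The final assertion of the theorem follows by using the second routine of Lemma 4. $\square$

## D Proofs of the Lower Bounds

### D.1 Two testing tools

**Sparse testing.** For $1\le k\le p/8$, the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4) supplies $F$ binary vectors with $k$ ones each, pairwise Hamming distance at least $k/2$, and $\log F\ge(k/8)\log\{1+p/(2k)\}$. We may also assume $F\ge8$, by using disjoint supports otherwise.

Scale these vectors to have squared norm $\varrho^2$. Suppose that the associated data laws satisfy $\mathrm{KL}(P_b\|P_{b'})\le\mathcal I\|b-b'\|_2^2$, and that

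$$
\varrho^2\le c_0\phi(k)/\mathcal I \tag{17}
$$

for a small universal $c_0\le1$. Under the uniform prior, Fano's inequality shows that any estimator has squared error at least $\varrho^2/8$ with probability at least

$$
1-\frac{2\mathcal I\varrho^2+\log2}{\log F}\ge\frac12.
$$

**Sequential testing.** Let $B_1,\dots,B_F$ be disjoint events with $P_0(\bigcup_jB_j)\le\delta\le1/8$ and $P_j(B_j)\ge1-\delta$ for each $j$. Some $j$ has $P_0(B_j)\le\delta/F$. For this $j$, on any data that determine $B_j$, the data-processing inequality gives

$$
\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\log(F/\delta)-\log2\ge\tfrac12\log(F/\delta). \tag{18}
$$

### D.2 Proof of Theorem 3

Write $R_t=a_t^2+\Psi_t(s,h)$. Suppose that the event in the theorem has probability at least $1-\delta$ on every stream. The sequence $N_tR_t$ is nondecreasing, so $R_t\le2R_T$ for $T/2\le t\le T$. One observation contributes $2\|b-b'\|_2^2/\nu^2$ to the divergence between coefficients $b$ and $b'$.

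**Step 1 (Fixed-time terms).** Give all tasks the same coefficient, taken from the packing with $k=s$. Use (17) with equality and $\mathcal I=2N_T/\nu^2$. Then $\varrho\le\nu$, so the streams are admissible, and

$$
\epsilon R_T\gtrsim\nu^2\phi(s)/N_T.
$$

Next, set the first $T-1$ coefficients to zero. For any $k\le s$, take the last coefficient from the packing with

$$
\varrho^2=\min\{\nu^2,\ h^2/k,\ c_0\nu^2\phi(k)/(2n)\}.
$$

These streams are admissible, and (17) holds with $\mathcal I=2n/\nu^2$. Hence

$$
\epsilon R_T\gtrsim\min\{\nu^2,\ h^2/k,\ \nu^2\phi(k)/n\}.
$$

**Step 2 (One exceptional task).** Let $\alpha^2=\min\{\nu^2,h^2,c_3\nu^2\ell_T/n\}$. Let $P_0$ be the law of the zero stream. For $t\in(T/2,T]$, let $P_t$ have $\beta_t^\star=\alpha e_1$ and all other coefficients zero, where $e_1$ is the first basis vector. Let $B_t$ be the event that $t$ is the first time in $(T/2,T]$ with $\|\hat b_t\|_2>\alpha/2$.

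If $2\epsilon R_T<\alpha^2/4$, these events satisfy the hypotheses of (18), with $F\ge T/2$. This gives $2c_3\ell_T\ge\frac12\log\{T/(2\delta)\}$, which is false for a small universal $c_3$. Therefore

$$
\epsilon R_T\gtrsim\min\{\nu^2,\ h^2,\ \nu^2\ell_T/n\}.
$$

**Step 3 (The iterated logarithm).** Steps 1 and 2 give

$$
\nu^2\phi(s)/N_T+\Psi_T(s,h)\le C\epsilon R_T.
$$

If $C\epsilon\le1/2$, then $N_TR_T\le2\nu^2\Lambda_T$. By monotonicity, $R_t\le2\nu^2\Lambda_T/N_t$ for all $t\le T$.

Consider the times $t_j=36^{j-1}\lceil\sqrt T\rceil$ that are at most $T$. Their number $F$ satisfies $F\ge1$ and $F\gtrsim\log T\gtrsim d_T$. Set

$$
\alpha_j=3\sqrt{2\epsilon\nu^2\Lambda_T/N_{t_j}}.
$$

For $\epsilon\le1/18$, we have $\alpha_j\le\nu$. Also $\alpha_{j+1}=\alpha_j/6$, and the assumed guarantee bounds the Euclidean error at time $t_j$ by $\alpha_j/3$.

Let $P_j$ give every task the coefficient $\alpha_je_1$. Let $B_j$ be the event that $j$ is the first index with $\|\hat b_{t_j}\|_2>\alpha_j/2$. Under $P_0$, the guarantee excludes every $B_j$. Under $P_j$, it gives

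$$
\|\hat b_{t_l}\|_2\le\alpha_j+\alpha_l/3\le\alpha_l/2\quad(l<j),
\qquad
\|\hat b_{t_j}\|_2\ge2\alpha_j/3,
$$

so $B_j$ occurs. The event $B_j$ depends only on the first $t_j$ batches, on which the divergence is $36\epsilon\Lambda_T$. By (18),

$$
36\epsilon\Lambda_T\ge\tfrac12\log(F/\delta)\gtrsim\Lambda_T.
$$

This is impossible for a sufficiently small universal $\epsilon$. $\square$

### D.3 Proof of Proposition 1

For a large integer $q$, take $p=q^8$, $s=q^4+1$, and $h=q$. Let there be $q^5$ earlier tasks with one observation each, and let $n_t=q^4$. Use covariates with independent Rademacher coordinates and standard normal errors.

Draw $\beta_t^\star=b$ uniformly from the packing of Appendix D.1 on coordinates $2,\dots,p$, with $k=q^4$ and $\varrho^2=c_0$. For $j<t$, set $\beta_j^\star=b+\xi_je_1$, with independent $\xi_j\sim N(0,q)$.

After integrating out $\xi_j$, an earlier response equals $x^\top b$ plus $N(0,1+q)$ noise independent of $x$. The divergence between the data laws for $b$ and $b'$ is thus

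$$
\frac12\Big(q^4+\frac{q^5}{1+q}\Big)\|b-b'\|_2^2\le q^4\|b-b'\|_2^2.
$$

So (17) holds. With probability at least $1/2$, any estimator has squared error at least $c_0/8$ on coordinates $2,\dots,p$, where both $w_t^\star$ and $\beta_t^\star$ equal $b$.

The event $\max_j|\xi_j|>q$ has probability at most $2q^5e^{-q/2}$, which tends to zero. For large $q$, the error therefore occurs with probability at least $1/3$ on some deterministic stream with $\max_j|\xi_j|\le h$.

On every such stream, $w_t^\star$ and $\beta_t^\star$ are $s$-sparse, and $\max_{j<t}\|\beta_j^\star-\beta_t^\star\|_1\le h$. With $\delta=1/4$, we have $L_{t,\delta}\asymp\log q$. Hence

$$
h\le\sqrt s,\qquad h\sqrt{L_{t,\delta}/n_t}\to0,\qquad n_t\gg L_{t,\delta},\qquad N_{t-1}\gg sL_{t,\delta}.
$$

These are the remaining hypotheses of parts (b) and (c) of Theorem 2 of Guo, Li and Xue (2026). Both expressions in (1) are $O(\log q/q)$. $\square$
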